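\documentclass[12pt]{article}

\usepackage[top=1.1in, bottom=1.2in, left=0.8in, right=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Law}{\mathcal L}
\newcommand{\HH}{\mathcal H}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Esc}{\mathcal E_{\mathrm{score}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\quad}

\title{Score Matching Itself Can Force Numerical Instability\\ in Diffusion Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

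\begin{document}
\maketitle

\begin{abstract}
A score with small forward-marginal error can have an unstable Euler--Maruyama sampler, but the known examples are built by hand.  We prove that training produces such scores.  We fit a Gaussian-kernel denoiser by $\tau$ steps of gradient descent on the denoising loss.  For every compactly supported data law on $\R$ other than a point mass, the score error tends to zero and the learned reverse-time process reaches the correct law in every Wasserstein distance $W_p$.  On every fixed grid with at least two steps, however, the $W_p$ error of the sampler is $\tau^{1/2+o(1)}$ for all $p\ge1$.  This holds with unlimited data, with weight decay, and for DDIM.  The Euler--Maruyama rate is the same for rotation-invariant data in any dimension.  For arbitrary data in any dimension, $W_p$ grows polynomially when $p>2$.

The cause is accuracy itself.  We determine the best error exponent available at a given model norm.  Every model that approaches this exponent must, away from the data, be almost as large as its norm permits.  We also obtain instability for GELU networks of fixed width with a fitted output layer.  In contrast, the same gradient descent with a Laplace or Mat\'ern kernel gives stable Euler--Maruyama samplers without clipping.
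\end{abstract}

\section{Introduction}

A diffusion model is fitted under one distribution and run under another.  Training controls the \emph{on-path} score error
\[
\Esc=\int_\delta^T\E_{X_t\sim p_t}\|\widehat s_t(X_t)-s_t(X_t)\|^2\,dt,
\]
where $p_t$ is the forward marginal.  The sampler queries $\widehat s_t$ at states of its own making.  Zhou \cite{zhou2026} showed that this mismatch can destroy numerical stability: $\Esc$ can be small, and the learned continuous-time process nearly exact, while all moments of the discretization diverge.  Those unstable scores are planted.  A superlinear term is added in a remote region, and the networks in the accompanying experiments are trained to imitate it.  The significance of the phenomenon therefore depends on a further question:

``Does minimizing the score matching loss ever produce such a score, or does training avoid them?''

We show that training does produce them, in a standard model and for all nontrivial bounded data.  We run $\tau$ steps of gradient descent in the Gaussian-kernel model, which is the wide limit of a random Fourier feature network \cite{rahimi2007}.  In one dimension, for every compactly supported data law except a point mass, the learned reverse-time process $Z$ and its Euler--Maruyama output $Y_0$ satisfy
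\[
\Esc\to0,\qquad
W_p\bigl(\Law(Z_{T-\delta}),p_\delta\bigr)\to0,\qquad
W_p\bigl(\Law(Y_0),p_\delta\bigr)=\tau^{1/2+o(1)}
\]
for all $p\ge1$.  The bandwidth is arbitrary, and the grid is any fixed grid with at least two steps.  Longer training thus improves the test loss and ruins the Wasserstein error.  This is not overfitting, since it also happens for the population loss.  The rate extends to rotation-invariant data in $\R^d$, and polynomial divergence for $p>2$ extends to all nontrivial bounded data in $\R^d$.

Changing the optimizer does not help unless accuracy is given up.  Among models of norm at most $B$, the best denoising error at level $t$ is $\exp(-(b_t\kappa_t+o(1))\sqrt{\log B})$, with explicit constants $b_t$ and $\kappa_t$.  We prove that every model whose error exponent is close to this value has a large off-path profile, which rises to $B^{1-o(1)}$.  Gradient descent is unstable because it attains the best exponent.

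The mechanism is a Runge phenomenon.  The exact denoiser of bounded data has complex poles, while the model is an entire function.  To resolve the poles as well as its norm allows, the model must use up the room left by the Gaussian tails of $p_t$.  It becomes large already at radius $o(\sqrt{\log B})$, which the sampler visits with probability $B^{-o(1)}$.  One step from there can land on the peak of the profile.  The next step has length $B^{1-o(1)}$.

We also prove a positive result.  If the spectral density of the kernel decays slowly enough, as it does for Laplace and Mat\'ern kernels, then the same training rule gives Wasserstein convergence with no projection and no knowledge of the support.  Two consistent models trained in the same way can therefore have opposite stability.

Related work bounds total variation or relative entropy by the on-path error \cite{chen2023,benton2024}, and Wasserstein distance by an error measured along the sampler \cite{gao2025,bruno2025}.  Analyses of fitted networks commonly project or bound the network output \cite{han2024,oko2023,fu2026}, or measure the result in relative entropy \cite{li2023}.  Explosion of the probability flow under a planted perturbation was noted by Beyler and Bach \cite{beyler2025}.  Our comparison of a rare event with its amplification follows \cite{hjk2011,zhou2026}.  The analytic part has classical precedents.  Hille \cite{hille1940} related the convergence rate of Hermite series to the strip of analyticity, and Pollard \cite{pollard1948} showed that such series can diverge in Gaussian $L^p$ for $p\ne2$.  Platte and Driscoll \cite{platte2005} used potential theory to exhibit the Runge phenomenon for Gaussian interpolation.  Platte, Trefethen and Kuijlaars \cite{platte2011} proved that fast approximation from equispaced samples must be ill-conditioned.  Our barrier is in that spirit, but it concerns each individual denoiser and persists with unlimited data.  To our knowledge, Wasserstein divergence with vanishing on-path error has not previously been proved for a model trained by score matching.

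\section{Setup}

Let $X_t=X_0+\sqrt t\,g$, where $X_0\sim\mu_0$ and $g\sim N(0,I_d)$ are independent, and let $p_t$ be the density of $X_t$.  Throughout, $\|X_0\|\le M$ and $\mu_0$ is not a point mass.  Let $E$ be the linear span of its support.  We call $\mu_0$ \emph{isotropic} if $\dim E=1$ or if $\mu_0$ is invariant under the orthogonal maps of $E$.  When $d=1$, every $\mu_0$ is isotropic.

The exact denoiser is $D_t(x)=\E[X_0\mid X_t=x]$, and $s_t(x)=(D_t(x)-x)/t$.  A learned denoiser $f_t$ defines $\widehat s_t(x)=(f_t(x)-x)/t$.  We put
\[
\eps_t(f)=\|f-D_t\|_{L^2(p_t)},
\qquad\text{so that}\qquad
\Esc=\int_\delta^T t^{-2}\eps_t(f_t)^2\,dt .
\]
The learned reverse-time process solves $dZ_u=\widehat s_{T-u}(Z_u)\,du+dW_u$ on $[0,T-\delta]$, where $W$ is a Brownian motion and $Z_0\sim p_T$.  The exact process $U$ uses $s$ instead, and $U_u\sim p_{T-u}$.

Fix a grid $T=t_K>\dots>t_0=\delta>0$ with $h_k=t_{k+1}-t_k$.  A \emph{sampler} is a chain
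\begin{equation}
Y_k=\Phi_k(Y_{k+1})+\sigma_k\xi_k,
\qquad
\Phi_k(y)=(1-\rho_k)y+\rho_kf_{t_{k+1}}(y),
\qquad Y_K\sim p_T,
\label{eq:sampler}
\end{equation}
with fixed $\rho_k\in(0,1)$, fixed $\sigma_k\ge0$, and independent standard Gaussian $\xi_k$.  It is \emph{stochastic} if every $\sigma_k$ is positive.  Euler--Maruyama has $\rho_k=h_k/t_{k+1}$ and $\sigma_k=\sqrt{h_k}$.  The Euler scheme for the probability flow has $\rho_k=h_k/(2t_{k+1})$ and $\sigma_k=0$.  DDIM \cite{song2021ddim} has $\rho_k=1-\sqrt{t_k/t_{k+1}}$ and $\sigma_k=0$.  We write $\bar Y$ for the chain with $D$ in place of $f$ and the same random inputs.

The model is the space $\HH$ of $\R^d$-valued functions whose coordinates lie in the reproducing kernel Hilbert space of
\[
G(x,x')=\exp\bigl(-\|x-x'\|^2/(2\ell^2)\bigr),\qquad \ell>0 .
\]
Each $f\in\HH$ is bounded by $\|f\|_\HH$ and is Lipschitz with constant $\|f\|_\HH/\ell$.  Given independent copies $(X_0^i,g^i)$, $1\le i\le N$, put $X_t^i=X_0^i+\sqrt t\,g^i$.  The denoising loss is
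\[
\widehat R_t(f)=\frac1N\sum_{i=1}^N\|f(X_t^i)-X_0^i\|^2 .
\]
We allow $N=\infty$, in which case averages are expectations.  At each noise level, gradient descent starts from $f^{(0)}=0$ and iterates
\begin{equation}
f^{(n+1)}=f^{(n)}-\frac1N\sum_{i=1}^NG(X_t^i,\cdot)\bigl(f^{(n)}(X_t^i)-X_0^i\bigr).
\label{eq:gd}
\end{equation}
The \emph{trained denoiser} $f_t$ is either the iterate $f^{(\tau)}$ or the weight-decay solution, that is, the minimizer of $\widehat R_t(f)+\tau^{-1}\|f\|_\HH^2$.  All results hold for both choices.  We let $\tau\to\infty$ with any $N=N(\tau)\in[\tau^3,\infty]$.

\paragraph{Notation.}  Laws and moments of $Y$ and $Z$ are conditional on the training sample.  Asymptotic statements about trained denoisers hold uniformly on the events of Lemma~\ref{lem:training}, whose probability tends to one.  For $N=\infty$ these statements are deterministic.  We write $\|Y\|_{L^q}=(\E\|Y\|^q)^{1/q}$ for $q>0$.  The symbol $B$ denotes a norm budget, and $L=\log B$.  Constants $c,C>0$ may depend on the fixed data, kernel, sampler and auxiliary parameters, but not on $\tau$, $B$ or $f$.

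\section{The price of on-path score accuracy}

Two quantities govern the approximation problem.  The first depends on the data.  Bayes' rule gives $D_t=t\nabla\Psi_t/\Psi_t$, where
\[
\Psi_t(z)=\int\exp\Bigl(\frac{z\cdot a}{t}-\frac{\|a\|^2}{2t}\Bigr)\mu_0(da),\qquad z\in\C^d .
\]
Let $b_t=\inf\{\|\Im z\|:\Psi_t(z)=0\}$ be the distance from $\R^d$ to the poles of $D_t$.  Lemma~\ref{lem:poles} shows that $0<b_t<\infty$.

The second depends on the model.  A function of norm $B$ can resolve frequencies up to about $\kappa_t\sqrt L$ near the data, where
\begin{equation}
\theta=\sqrt{1+4t/\ell^2},\qquad
\tanh\lambda=\frac1\theta,\qquad
\kappa_t=\sqrt{\frac{\theta}{t\lambda}} .
\label{eq:constants}
\end{equation}
To describe what this resolution costs, put $r_0=\sqrt{4t/(\theta\lambda)}$ and $r_1=r_0\cosh\lambda$.  The map $w\mapsto r_0\cosh w$ sends the rectangle $\{0<\Re w<\lambda,\ 0<\Im w<\pi\}$ conformally onto a half-ellipse $\Omega$ with base $[-r_1,r_1]$.  Define the \emph{profile} $V$ by
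\[
V(r_0\cosh w)=\lambda^{-1}\Re\bigl(w-\sinh w\cosh w+\theta^{-1}\cosh^2w\bigr).
\]
It is harmonic in $\Omega$ and continuous on $\overline\Omega$.  If $x+iy=r_0\cosh(u+i\varphi)$ with $u>0$, then $x=r_0\cosh u\cos\varphi$ and $y=r_0\sinh u\sin\varphi$.  Substitution gives
\begin{equation}
V(x+iy)=\frac u\lambda+\frac{(1-\theta m)x^2+(\theta/m-1)y^2}{4t},\qquad m=\tanh u .
\label{eq:profile}
\end{equation}
Consequently $V>0$ on $\overline\Omega\setminus\{0\}$, and
\begin{equation}
V(r)=\frac{r^2}{4t}\ \text{ on }[-r_0,r_0],\qquad
V(r_1)=1,\qquad
V(\zeta)=\kappa_t\Im\zeta+O(|\zeta|^2)\ \text{ as }\zeta\to0 .
\label{eq:profile-facts}
\end{equation}
For the last statement, note that $V$ is smooth near $0$, with normal derivative $2/(\lambda r_0)=\kappa_t$.

\subsection{Accurate models are large off the path}

The first theorem does not involve training.

\begin{theorem}[Accuracy forces growth]
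\label{thm:barrier}
Fix $t>0$.
\begin{enumerate}
\item \emph{Best exponent.}  As $B\to\infty$,
\[
\inf_{\|f\|_\HH\le B}\eps_t(f)=\exp\bigl(-(b_t\kappa_t+o(1))\sqrt L\bigr).
\]
\item \emph{Forced profile.}  Let $I\subset(0,r_1]$ be a closed interval of positive length, and let $\eta>0$.  There are $c_0,C>0$ and a unit vector $v$ with the following property.  If $B$ is large and
\begin{equation}
\|f\|_\HH\le B,\qquad \eps_t(f)\le\exp\bigl(-(b_t\kappa_t-c_0)\sqrt L\bigr),
\label{eq:near-optimal}
\end{equation}
then there are $r\in I$ and $x_0\in\R^d$ with $\|x_0\|\le C$ such that
\begin{equation}
\|f(x_0+r\sqrt L\,v)\|\ge B^{V(r)-\eta}.
\label{eq:forced}
\end{equation}
If $\mu_0$ is isotropic, then $v$ can be any unit vector in $E$, and the constants do not depend on $v$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound in part~1 is Lemma~\ref{lem:approx}.  We prove the lower bound and part~2 together.  Write $b=b_t$ and $\kappa=\kappa_t$.  We may assume $\eta<\min_IV$.  Fix $A>0$ and $\varrho\in(0,b/2)$, and suppose that
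\[
\|f\|_\HH\le B,\qquad \eps_t(f)\le\eps:=e^{-A\sqrt L}.
\]
By Lemma~\ref{lem:envelope}, $f$ is entire.

\step{Step 1: choose a line that passes near a pole.}
Pick a zero $x_*+i\beta v$ of $\Psi_t$, with $x_*\in\R^d$, $v$ a real unit vector, and $b\le\beta<b+\varrho$.  The entire function $\zeta\mapsto\Psi_t(x_*+\zeta v)$ is positive on $\R$, so its zeros are isolated.  Choose a circle $\Gamma$ centered at $i\beta$, of radius less than $\varrho$, on which it does not vanish.  By Rouch\'e's theorem, for all $x_0$ in a fixed real neighborhood of $x_*$, the function $\psi(\zeta)=\Psi_t(x_0+\zeta v)$ has a zero inside $\Gamma$ and satisfies $|\psi|\ge c$ on $\Gamma$.  By Fubini's theorem we can choose $x_0$ in this neighborhood, depending on $f$, so that
\[
Q(\zeta):=\eps^{-1}\bigl(\|f-D_t\|\sqrt{p_t}\bigr)(x_0+\zeta v)
\qquad\text{satisfies}\qquad
\int_\R Q^2\le C .
\]
Consider the entire function
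\[
F(\zeta)=\psi(\zeta)\,v\cdot(f-D_t)(x_0+\zeta v)
=\psi(\zeta)\,v\cdot f(x_0+\zeta v)-t\psi'(\zeta).
\]
The argument principle gives $|\oint_\Gamma F/\psi\,d\zeta|\ge2\pi t$.  Hence there is $\zeta_*\in\Gamma$ with $|F(\zeta_*)|\ge c$.  It satisfies $b/2\le\Im\zeta_*\le b+2\varrho$ and $|\Re\zeta_*|\le b/2$.

The function
\[
S(\zeta)=\log|F(\zeta)|-L\,V(\zeta/\sqrt L)
\]
is subharmonic in $\Omega_L=\sqrt L\,\Omega$ and upper semicontinuous on its closure.  By \eqref{eq:profile-facts},
\begin{equation}
S(\zeta_*)\ge-\kappa(b+2\varrho)\sqrt L-C .
\label{eq:interior}
\end{equation}

\step{Step 2: bound $S$ on the boundary.}
We first claim that
\begin{equation}
S\le C\sqrt L\qquad\text{on }\partial\Omega_L .
\label{eq:boundary-all}
\end{equation}
Write a boundary point as $\zeta=\sqrt L\,r_0\cosh(u+i\varphi)$.  On the curved part, $u=\lambda$, and we apply Lemma~\ref{lem:envelope} with this parameter.  On the base, $\zeta$ is real, and we apply it with parameter $\max(u,1/L)$.  Comparison with \eqref{eq:profile} and \eqref{eq:profile-facts} gives, in both cases,
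\[
\log\|f(x_0+\zeta v)\|\le LV(\zeta/\sqrt L)+C\sqrt L .
\]
The last term accounts for the bounded shift $x_0-\E X_0$ and for the prefactor in the lemma.  Since $V\ge0$ and $|\psi|+|\psi'|\le e^{C(1+|\zeta|)}$, the claim follows.

Fix $0<r'<\min(r_0,\min I)$ and let $J=[-r'\sqrt L,r'\sqrt L]$.  On $J$ we have $LV(\zeta/\sqrt L)=\zeta^2/(4t)$.  Also $p_t(x_0+\zeta v)^{-1/2}\le\exp(\zeta^2/(4t)+C(1+|\zeta|))$.  Using $\log Q\le Q$, we obtain
\begin{equation}
S(\zeta)\le-A\sqrt L+Q(\zeta)+C(1+|\zeta|),\qquad\zeta\in J .
\label{eq:boundary-center}
\end{equation}
Finally, set $\iota=1$ if \eqref{eq:forced} fails for this $x_0$ and every $r\in I$, and set $\iota=0$ otherwise.  Since $|F|\le\psi\,(\|f\|+M)$ on the real line,
\begin{equation}
S\le-\iota\eta L+C\sqrt L\qquad\text{on }\sqrt L\,I .
\label{eq:boundary-gap}
\end{equation}

\step{Step 3: integrate against harmonic measure.}
Let $\omega$ be the harmonic measure of $\Omega_L$ at $\zeta_*$.  We use the inequality $S(\zeta_*)\le\int S\,d\omega$ and the monotonicity of harmonic measure in the domain \cite[Chapter~4]{ransford1995}.  Comparison with the upper half-plane gives $d\omega\le C(1+\zeta^2)^{-1}d\zeta$ on $J$.  Therefore
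\[
\int_J\bigl(Q+C(1+|\zeta|)\bigr)d\omega\le C\log L .
\]
In the fixed domain $\Omega$, the harmonic measures of $I$ and of $\partial\Omega\setminus[-r',r']$ are positive harmonic functions that vanish on $(-r',r')$.  By reflection and Hopf's lemma, each is asymptotic to a positive multiple of $\Im\zeta$ as $\zeta\to0$.  After rescaling, for large $L$,
\[
\omega(\partial\Omega_L\setminus J)\le C/\sqrt L,
\qquad
\omega(\sqrt L\,I)\ge c_1/\sqrt L .
\]
The constant $c_1>0$ depends only on $\Omega$, $I$ and $b$.  In particular it does not depend on $\varrho$ or $A$.  Integrating \eqref{eq:boundary-all}--\eqref{eq:boundary-gap} gives $S(\zeta_*)\le-(A+\iota c_1\eta)\sqrt L+C\log L$.  Together with \eqref{eq:interior}, this yields
\begin{equation}
A+\iota c_1\eta\le\kappa(b+2\varrho)+o(1).
\label{eq:tradeoff}
\end{equation}

\step{Step 4: choose the parameters.}
Since $\varrho$ is arbitrary, \eqref{eq:tradeoff} excludes every $A>b\kappa$ once $B$ is large.  This proves part~1.  For part~2, take $c_0=\min(c_1\eta/3,\,b\kappa/2)$ and $A=b\kappa-c_0$, and choose $\varrho$ with $2\kappa\varrho\le c_1\eta/3$.  Then \eqref{eq:tradeoff} forces $\iota=0$ for large $B$.

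The function $\Psi_t$ depends only on the projection of its argument onto $E+iE$.  We can therefore choose $v\in E$ in Step~1.  The zero set is closed under complex conjugation, so $-v$ is also admissible.  This settles the case $\dim E=1$.  In the rotation-invariant case, apply the result to $x\mapsto O^{-1}f(Ox)$, where $O$ is orthogonal and preserves $E$.  This function has the same norm and error as $f$, so $Ov$ is admissible with the same constants.
\end{proof}

\subsection{A trained score with weak convergence and Wasserstein divergence}

We now keep the grid fixed and let the training time grow.

\begin{theorem}[Training destabilizes the sampler]
\label{thm:main}
Let $f_t$ be the trained denoiser.  As $\tau\to\infty$, the following hold.
\begin{enumerate}
\item \emph{On-path accuracy.}  $\Esc\le Ce^{-c\sqrt{\log\tau}}$.
\item \emph{Correct continuous dynamics.}  The path law of $Z$ converges to that of $U$ in total variation, and $W_p(\Law(Z_{T-\delta}),p_\delta)\to0$ for every $p\ge1$.
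\item \emph{Weak convergence of the sampler.}  For every sampler, $Y_0\to\bar Y_0$ in probability.
\item \emph{Divergence of all moments.}  Suppose that $\mu_0$ is isotropic, the sampler is stochastic, and $K\ge2$.  Then, for every $q>0$ and $p\ge1$,
\begin{equation}
\|Y_0\|_{L^q}=\tau^{1/2+o(1)},
\qquad
W_p\bigl(\Law(Y_0),p_\delta\bigr)=\tau^{1/2+o(1)} .
\label{eq:main}
\end{equation}
Here $p_\delta$ can be replaced by $\mu_0$ or by any fixed law with finite $p$th moment.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $B=M\sqrt\tau$.  By Lemma~\ref{lem:training}, $\|f_t\|_\HH\le B$ and $f_t$ takes values in $E$.

\step{Step 1: training attains the best exponent.}
Let $0<\gamma<1/2$.  The oracle inequality \eqref{eq:oracle} gives
\[
\eps_t(f_t)^2\le\inf_{\|g\|_\HH\le\tau^{1/2-\gamma}}\eps_t(g)^2+\tau^{-2\gamma}+C\tau\Delta_t .
\]
Take $\gamma=1/4$, use the uniform bound in Lemma~\ref{lem:approx}, and integrate over $t$ using \eqref{eq:good-event}.  This proves part~1.  At a grid time, the last two terms are polynomially small in $\tau$.  Apply part~1 of Theorem~\ref{thm:barrier} and let $\gamma\downarrow0$ to obtain
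\begin{equation}
\eps_t(f_t)=\exp\bigl(-(b_t\kappa_t+o(1))\sqrt L\bigr),\qquad t\in\{t_1,\dots,t_K\}.
\label{eq:trained-optimal}
\end{equation}

\step{Step 2: the continuous process converges.}
The drifts of $Z$ and $U$ are globally Lipschitz and differ by a bounded field.  Girsanov's theorem gives $\KL(\Law(U)\|\Law(Z))=\Esc/2$.  By Pinsker's inequality, the path laws are within $Ce^{-c\sqrt{\log\tau}}$ in total variation.

Let $R=3\log\tau$.  For large $\tau$, the decay estimate \eqref{eq:decay} gives $y\cdot\widehat s_t(y)\le0$ whenever $\|y\|\ge R$.  For $q\ge4$, the generator of $Z$ applied to $\phi(y)=(\|y\|-R)_+^q$ is therefore at most $C(1+\phi)$, with $C$ depending only on $q$ and $d$.  It\^o's formula and Gr\"onwall's inequality give $\|Z_{T-\delta}\|_{L^q}\le C\log\tau$.  For any random vectors $\Xi,\Xi'$, a maximal coupling and the Cauchy--Schwarz inequality give
\begin{equation}
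W_p\bigl(\Law(\Xi),\Law(\Xi')\bigr)
\le\bigl(\|\Xi\|_{L^{2p}}+\|\Xi'\|_{L^{2p}}\bigr)\,
\TV\bigl(\Law(\Xi),\Law(\Xi')\bigr)^{1/(2p)} .
\label{eq:tv-wp}
\end{equation}
Since $e^{-c\sqrt{\log\tau}}\log\tau\to0$, part~2 follows.

\step{Step 3: the sampler converges weakly.}
Let $t\in\{t_1,\dots,t_K\}$.  On a fixed ball, \eqref{eq:gradient} bounds the Lipschitz constant of $f_t-D_t$ by $CL^d$.  An error of fixed size at one point would then give $\eps_t(f_t)\ge cL^{-d^2/2}$, contrary to \eqref{eq:trained-optimal}.  Hence
\begin{equation}
f_{t_k}\longrightarrow D_{t_k}\quad\text{locally uniformly},\qquad 1\le k\le K .
\label{eq:local}
\end{equation}
By induction over the steps, $Y_0\to\bar Y_0$ for each value of the random inputs.  This proves part~3.

\step{Step 4: find one trajectory that reaches the peak.}
Fix a small $\eta\in(0,\min(1,\delta))$.  In Steps~4 and~5, $r_1$ refers to the level $t_1$.  The constants $C$ do not depend on $\eta$, although the required size of $\tau$ does.  By \eqref{eq:trained-optimal}, Theorem~\ref{thm:barrier} applies at every grid time.  For large $\tau$ and every unit vector $v\in E$, it gives two facts.
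\begin{itemize}
\item[(A)] For each $k\ge2$ there is $y$ with $\|y\|\le\eta\sqrt L$, $y\cdot v>0$ and $\|f_{t_k}(y)\|\ge L$.
\item[(B)] There is $y$ with $\|y-r_1\sqrt L\,v\|\le\eta\sqrt L$ and $\|f_{t_1}(y)\|\ge B^{1-\eta}$.
\end{itemize}
For (A), take $I=[\eta/4,\eta/2]$ and tolerance $\frac12\min_IV$.  For (B), take tolerance $\eta/2$ and an interval $I\subset[r_1-\eta/2,r_1]$ on which $V\ge1-\eta/2$.

We construct points $y_K,\dots,y_1$ and vectors $\xi^*_{K-1},\dots,\xi_1^*$ such that
\begin{equation}
\begin{gathered}
y_k=\Phi_k(y_{k+1})+\sigma_k\xi_k^*,\qquad
\|\xi_k^*\|\le C\eta\sqrt L,\qquad
\|y_{k+1}\|\le\eta\sqrt L\qquad(1\le k<K),\\
\|y_1\|\le C\sqrt L,\qquad \|f_{t_1}(y_1)\|\ge B^{1-\eta}.
\end{gathered}
\label{eq:skeleton}
\end{equation}
Set $y_k=0$ for $k\ge3$.  By \eqref{eq:local}, $f_{t_2}(0)$ is bounded.  Apply the intermediate value theorem on the segment from $0$ to a point given by (A).  It yields $y_2$ with $\|y_2\|\le\eta\sqrt L$ and $\rho_1\|f_{t_2}(y_2)\|=r_1\sqrt L$.  Let $v\in E$ be the direction of $f_{t_2}(y_2)$, and let $y_1$ be given by (B) for this $v$.  Then
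\[
\|y_1-\Phi_1(y_2)\|\le\|y_1-r_1\sqrt L\,v\|+\|y_2\|\le2\eta\sqrt L .
\]
The vectors $\Phi_k(0)$ are bounded by \eqref{eq:local}.  Thus $\xi_k^*=(y_k-\Phi_k(y_{k+1}))/\sigma_k$ satisfies \eqref{eq:skeleton}.

\step{Step 5: estimate the probability of following it.}
Consider the event
\[
\|Y_K-y_K\|\le B^{-2K\eta},\qquad
\max_{1\le k<K}\|\xi_k-\xi_k^*\|\le B^{-2K\eta},\qquad
\|\xi_0\|\le1 .
\]
By \eqref{eq:skeleton}, the densities of $Y_K$ and $\xi_1,\dots,\xi_{K-1}$ are at least $B^{-C\eta}$ on these balls.  The event therefore has probability at least $B^{-C\eta}$.

By \eqref{eq:gradient}, each $\Phi_k$ is Lipschitz on $\{\|y\|\le\eta\sqrt L+1\}$ with constant $B^{\eta^2/(4\delta)+o(1)}\le B^\eta$.  On the event, downward induction gives
\[
\|Y_k-y_k\|\le B^{\eta}B^{-2(k+1)\eta}+\sigma_kB^{-2K\eta}\le B^{-2k\eta},
\qquad1\le k<K .
\]
Since $f_{t_1}$ is globally $(B/\ell)$-Lipschitz, $\|f_{t_1}(Y_1)\|\ge B^{1-\eta}/2$.  The last step then gives $\|Y_0\|\ge B^{1-2\eta}$.  Hence
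\begin{equation}
\E\|Y_0\|^q\ge B^{q-(2q+C)\eta}.
\label{eq:moment-lower}
\end{equation}
As $\eta$ is arbitrary, $\|Y_0\|_{L^q}\ge B^{1-o(1)}$.  Conversely, $\sup_y\|f_t(y)\|\le B$ gives $\|Y_0\|_{L^q}=O(B)$.  Finally, the $W_p$ distance from $\Law(Y_0)$ to a fixed law with finite $p$th moment differs from $\|Y_0\|_{L^p}$ by at most a constant.  This proves \eqref{eq:main}.
\end{proof}

The condition $K\ge2$ is necessary.  If $K=1$, then $\|Y_0-\bar Y_0\|_{L^2}=\rho_0\eps_T(f_T)\to0$.  The divergence of $W_1$ and $W_2$ is caused by feeding an output of the model back into the model.

\subsection{Further consequences of the barrier}

\paragraph{Arbitrary data.}
Without isotropy, the first jump need not point toward a peak of the next denoiser.  One jump still suffices for all moments above the second.

\begin{corollary}[All bounded data in all dimensions]
\label{cor:general}
For every $\mu_0$, every sampler, and every $p>2$, there is $c>0$ such that the trained denoiser satisfies $W_p(\Law(Y_0),p_\delta)\ge\tau^c$ for all large $\tau$.
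\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:barrier} at $t=T$ with $I=[r_0/2,r_0]$ and $\eta<V_0:=r_0^2/(16T)$.  It gives $r\in I$ and a point $y$ with $\|y\|=r\sqrt L+O(1)$ and $\|f_T(y)\|\ge B^{V(r)-\eta}$.  Here $V(r)=r^2/(4T)\ge V_0$.  Within distance one of $y$, we have $\|\nabla f_T\|\le B^{V(r)+o(1)}$ by \eqref{eq:gradient}, and $p_T\ge B^{-2V(r)-o(1)}$.

The event that $\|Y_K-y\|\le B^{-2\eta}$ and $\max_k\|\xi_k\|\le1$ thus has probability at least $B^{-2V(r)-2d\eta-o(1)}$.  On it, $\|Y_{K-1}\|\ge cB^{V(r)-\eta}$.  By \eqref{eq:decay}, the denoisers have norm at most one at such states.  Each remaining step therefore multiplies the norm by at least $(1-\rho_k)/2$.  It follows that
\[
\E\|Y_0\|^p\ge B^{(p-2)V_0-(p+2d)\eta-o(1)} .
\]
The exponent is positive for small $\eta$.
\end{proof}

\paragraph{Deterministic samplers.}
In one dimension the chain reaches the peak without any injected noise.

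\begin{corollary}[DDIM and the probability flow]
\label{cor:ddim}
If $d=1$ and $K\ge2$, then \eqref{eq:main} holds for every sampler, including DDIM and the Euler scheme for the probability flow.
\end{corollary}

\begin{proof}
Step~5 does not use $\sigma_k>0$.  It is enough to satisfy \eqref{eq:skeleton} with all $\xi_k^*=0$.  Take $\eta<r_1/2$.  Fact (B) with $v=\pm1$ gives points $y_1^\pm$ of size $O(\sqrt L)$ that tend to $\pm\infty$.

Suppose that $y_k^\pm$ have these two properties.  On $[0,\eta\sqrt L]$, the continuous function $\Phi_k$ starts from a bounded value.  By (A), it reaches absolute value at least $cL$.  It must therefore take one of the values $y_k^+,y_k^-$ at some point $y_{k+1}^+$ of this interval.  By \eqref{eq:local}, $\Phi_k$ stays bounded on compact sets, so $y_{k+1}^+\to+\infty$.  The interval $[-\eta\sqrt L,0]$ gives $y_{k+1}^-$ in the same way.  The noiseless orbit of $y_K^+$ satisfies \eqref{eq:skeleton}.
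\end{proof}

\paragraph{Other training rules.}
The next statement applies to any way of choosing the denoisers.

\begin{corollary}[Stability requires a worse error exponent]
\label{cor:any-rule}
Let $\mu_0$ be isotropic, fix a stochastic sampler with $K\ge2$, and let $q>0$.  There is $c_0>0$ such that the following holds for all large $B$.  If $f_{t_1},\dots,f_{t_K}$ take values in $E$ and satisfy \eqref{eq:near-optimal} at their respective levels, then $\|Y_0\|_{L^q}\ge\sqrt B$.
\end{corollary}

\begin{proof}
Choose $\eta$ so that the exponent in \eqref{eq:moment-lower} is at least $q/2$.  For this $\eta$, Steps~3--5 above use only \eqref{eq:near-optimal} and finitely many applications of Theorem~\ref{thm:barrier}.  Take the smallest of the resulting constants $c_0$.
\end{proof}

\subsection{A fitted network of fixed width}

A weaker form of the phenomenon holds for common smooth activations.  Let $d=1$.  Let $\varsigma$ be real analytic and not a polynomial, with bounded derivatives of every positive order.  GELU, SiLU and $\tanh$ are examples.  Consider the networks
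\[
x\longmapsto\sum_{i=0}^na_i\,\varsigma(\vartheta w_ix+\beta_i).
\]
The hidden parameters $w_i,\beta_i$ are independent standard Gaussians and are frozen, and $\vartheta>0$ is the input scale.  At each level $t$, the output weights $a_i$ minimize the population denoising loss.  The proof below combines the flat limit of smooth features \cite{driscoll2002} with the divergence argument of \cite{hjk2011}.

\begin{proposition}[Loss minimizers at fixed width]
\label{prop:finite}
For every $\eps>0$ there is $n$ such that, for almost every hidden layer, $\limsup_{\vartheta\to0}\Esc\le\eps$, while Euler--Maruyama on the uniform $K$-step grid satisfies
\[
\lim_{K\to\infty}\ \liminf_{\vartheta\to0}\ \E|Y_0|^q=\infty,\qquad q>0 .
\]
\end{proposition}

\begin{proof}
Let $P_t$ be the $L^2(p_t)$ projection of $D_t$ onto polynomials of degree at most $n$.  Polynomials are dense because $p_t$ has Gaussian tails.  By dominated convergence, $\int_\delta^Tt^{-2}\eps_t(P_t)^2dt\le\eps$ for all large $n$.  The function $D_\delta$ is bounded and nonconstant, so it is not a polynomial.  We can thus choose such an $n\ge2$ with $\deg P_\delta=n$.  The coefficients of $P_t$ are continuous in $t$.  The leading one stays away from zero on some interval $[\delta,\delta']$ with $\delta<\delta'<T$.

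Almost surely $\varsigma^{(j)}(\beta_i)\ne0$ for all $i,j$.  The determinant of $(\varsigma^{(j)}(\beta_i)w_i^j/j!)_{0\le i,j\le n}$ is then a nonzero polynomial in $w$, so this matrix is almost surely invertible.  By Taylor's theorem, the span of the features has a basis of the form $x^j+O(\vartheta|x|^{n+1})$, $0\le j\le n$.  As $\vartheta\to0$, the fitted network therefore converges to $P_t$ locally uniformly and in $L^2(p_t)$, uniformly over $t\in[\delta,T]$.  This proves the first claim.  By Fatou's lemma, it remains to show that the moments of the chain driven by $P_t$ diverge as $K\to\infty$.

Let $J$ be the largest index with $t_J\le\delta'$.  For large $K$ we have $cK\le J<K$.  The Gaussian increment that produces $Y_J$ gives $|Y_J|\ge K^3$ with probability at least $e^{-CK^7}$.  If $k<J$, $|Y_{k+1}|\ge K^3$ and $|\xi_k|\le1$, then
\[
|Y_k|\ge cK^{-1}|Y_{k+1}|^2-2|Y_{k+1}|\ge|Y_{k+1}|^{3/2}.
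\]
Hence $\E|Y_0|^q\ge e^{-CK^7}K^{3q(3/2)^J}\to\infty$.
\end{proof}

\section{Stability from rough kernels}

The Gaussian kernel needs a very large norm to gain a little accuracy.  A rougher kernel can represent the denoiser at small cost, and training then keeps the norm small.  In this section only, $\HH$ is the space of a kernel
\[
G(x,x')=\int e^{i\omega\cdot(x-x')}\widehat G(\omega)\,d\omega,
\]
where $\widehat G$ is an even probability density.  The training rule is unchanged.

\begin{theorem}[Rough kernels need no clipping]
\label{thm:rough}
Suppose that $\widehat G(\omega)\ge ce^{-a\|\omega\|}$ for some $c>0$ and $0<a<2\min_{1\le k\le K}b_{t_k}$.  Then, for every stochastic sampler and every $p\ge1$, the trained denoiser satisfies
\[
W_p\bigl(\Law(Y_0),\Law(\bar Y_0)\bigr)\longrightarrow0\qquad\text{as }\tau\to\infty .
\]
Laplace and Mat\'ern kernels satisfy the hypothesis for every $\mu_0$ and every grid.
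\end{theorem}

\begin{proof}
Fix $t\in\{t_1,\dots,t_K\}$ and $b\in(a/2,b_t)$.  Let $\chi$ be the convolution of $N(0,I_d)$ with the indicator of the ball of radius $\log\tau$.  It is entire, and $|\chi(x+iy)|\le e^{\|y\|^2/2}\chi(x)$.  Put $g=\chi D_t$.  By Lemma~\ref{lem:poles} and a contour shift, the Fourier transform satisfies $\|\widehat g(\omega)\|\le C(\log\tau)^de^{-b\|\omega\|}$.  Therefore
\[
\|g\|_\HH^2=C\int\frac{\|\widehat g\|^2}{\widehat G}\le C(\log\tau)^{2d},
\qquad
\eps_t(g)\le Ce^{-c(\log\tau)^2},
\]
where the second bound follows from Gaussian tails.  Insert $g$ in \eqref{eq:oracle} and use $\|f_t\|_\HH^2\le2\|f_t-g\|_\HH^2+2\|g\|_\HH^2$.  Since $\tau\Delta_t\to0$, the term $2\Delta_t\|f_t-g\|_\HH^2$ is absorbed on the left.  We obtain
\[
\|f_t\|_\HH\le C(\log\tau)^d,\qquad \eps_t(f_t)\le C(\log\tau)^d\tau^{-1/2}.
\]
In particular $\|Y_0\|_{L^{2p}}\le C(\log\tau)^d$.

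Couple the Gaussian transitions of the two chains maximally for as long as the chains agree.  This gives
\[
\TV\bigl(\Law(Y_0),\Law(\bar Y_0)\bigr)
\le\sum_{k=1}^K\E\min\bigl\{1,\,C\|(f_{t_k}-D_{t_k})(\bar Y_k)\|\bigr\}.
\]
Each $\bar Y_k$ has Gaussian tails and a bounded density.  On the ball of radius $R=(\log\tau)^{1/4}$, this density is at most $Ce^{CR^2}p_{t_k}$.  The $k$th term is thus at most $Ce^{CR^2}\eps_{t_k}(f_{t_k})+Ce^{-cR^2}\le Ce^{-c\sqrt{\log\tau}}$.  Now apply \eqref{eq:tv-wp}.  The last assertion holds because Laplace and Mat\'ern spectral densities decay polynomially.
\end{proof}

For the Gaussian kernel, the projection of \cite{zhou2026} restores convergence.  Project $f_t$ onto a compact convex set containing the data.  The projected denoisers are uniformly bounded and still satisfy \eqref{eq:local}.  Dominated convergence then gives $\|Y_0-\bar Y_0\|_{L^p}\to0$ for every sampler.  By Theorem~\ref{thm:main}, this conclusion fails without the projection.

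\section{Discussion}

Unstable scores with small on-path error are not only an artifact of worst-case analysis.  In the Gaussian-kernel model, they are the ones that score matching prefers.  Corollary~\ref{cor:any-rule} shows that, at a large fixed norm, choosing the model with the lowest test loss chooses an unstable sampler.  Output clipping, often added to make a proof go through, can therefore be needed for the theorem to be true.  Theorem~\ref{thm:rough} shows that whether it is needed depends on the smoothness of the model.

The results have limits.  They are asymptotic in the training time on a fixed grid, and the divergence is carried by rare trajectories.  Each noise level is fitted separately, and the features are not learned.  For nonisotropic data in dimension $d\ge2$, we prove divergence only for $p>2$.  The range $p\le2$ would require control of the direction of the first jump.  It also remains open how fast the grid must be refined with $\tau$ to restore stability, and how deep networks with learned features behave.

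\appendix

\section{Analytic estimates}

\begin{lemma}[Poles of the denoiser]
\label{lem:poles}
We have $\pi t/(2M)\le b_t<\infty$.  For every $b<b_t$, the function $D_t$ is holomorphic and bounded on $\{\|\Im z\|\le b\}$.  On $\{\|\Im z\|\le t/M\}$, it is bounded by $2M$.
\end{lemma}

\begin{proof}
If $M\|y\|/t<\pi/2$, then $\Re\Psi_t(x+iy)\ge\cos(M\|y\|/t)\Psi_t(x)$.  Also $t\|\nabla\Psi_t(x+iy)\|\le M\Psi_t(x)$.  This gives the lower bound on $b_t$ and the last assertion.

Choose $v$ such that $v\cdot X_0$ is not constant.  The function $\zeta\mapsto\Psi_t(\zeta v)$ is entire of exponential type, and its logarithm is strictly convex on $\R$.  If it had no zeros, Hadamard's factorization theorem would make this logarithm affine.  Thus $b_t<\infty$.

For real $x$, the function $w\mapsto\log(\Psi_t(x+w)/\Psi_t(x))$ is holomorphic on the complex ball $\|w\|<b_t$.  It vanishes at $0$, and its real part is at most $Mb_t/t$.  The Borel--Carath\'eodory inequality on complex lines and Cauchy's estimate bound its gradient on $\|w\|\le b$, uniformly in $x$.  This gradient is $D_t(x+w)/t$.
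\end{proof}

Let $H_j$, $j\in\mathbb N_0^d$, be the Hermite functions, normalized in $L^2(\R^d)$, and let $|j|$ be the total degree.  For $u>0$, $m=\tanh u$ and $z,z'\in\C^d$, Mehler's formula states that
\begin{equation}
\sum_je^{-2u|j|}H_j(z)H_j(z')
=\bigl(\pi(1-e^{-4u})\bigr)^{-d/2}
\exp\Bigl(-\frac{m(z+z')^2}{4}-\frac{(z-z')^2}{4m}\Bigr),
\label{eq:mehler}
\end{equation}
where $z^2=z\cdot z$.  With the constants \eqref{eq:constants}, put $\alpha=\sqrt{\theta/(2t)}$ and $e_j(z)=H_j(\alpha z)e^{z^2/(4t)}$.  These functions are orthogonal, with equal norms, in $L^2(e^{-\|x\|^2/(2t)}dx)$.  Taking $u=\lambda$ in \eqref{eq:mehler} shows that $\sum_je^{-2\lambda|j|}e_j(x)e_j(x')$ is a constant multiple of the Gaussian kernel $G(x,x')$; see also \cite[Section~4.3.1]{rasmussen2006}.  Hence
\begin{equation}
\Bigl\|\sum_jf_je_j\Bigr\|_\HH^2=C\sum_je^{2\lambda|j|}\|f_j\|^2 .
\label{eq:norm}
\end{equation}

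\begin{lemma}[Growth envelope]
\label{lem:envelope}
Suppose that $\|f\|_\HH\le B$ and $\eps_t(f)\le1$, and let $\bar x=\E X_0$.  Then $f$ is entire.  For $0<u\le\lambda$, $m=\tanh u$ and $x,y\in\R^d$,
\[
\|f(\bar x+x+iy)\|\le Cm^{-d/4}B^{u/\lambda}
\exp\Bigl(\frac{(1-\theta m)\|x\|^2+(\theta/m-1)\|y\|^2}{4t}\Bigr),
\]
with $C$ independent of $u$.  Moreover, for large $B$,
\begin{equation}
\|\nabla f(x)\|\le CL^d\exp\bigl((\|x\|+M+1)^2/(4t)\bigr),\qquad x\in\R^d .
\label{eq:gradient}
\end{equation}
\end{lemma}

\begin{proof}
The norm of $\HH$ is translation invariant, so we may write $f(\bar x+\cdot)=\sum_jf_je_j$ and use \eqref{eq:norm}.  Jensen's inequality gives $p_t(\bar x+x)\ge ce^{-\|x\|^2/(2t)}$.  Since $\|f\|_{L^2(p_t)}\le M+1$, it follows that $\sum_j\|f_j\|^2\le C$.  H\"older's inequality then gives
\[
\sum_je^{2u|j|}\|f_j\|^2\le CB^{2u/\lambda}.
\]
By \eqref{eq:mehler} at the points $\alpha(x+iy)$ and $\alpha(x-iy)$,
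\[
\sum_je^{-2u|j|}|e_j(x+iy)|^2
\le Cm^{-d/2}\exp\Bigl(\frac{(1-\theta m)\|x\|^2+(\theta/m-1)\|y\|^2}{2t}\Bigr).
\]
The Cauchy--Schwarz inequality now proves both the first bound and the locally uniform convergence of the series in $\C^d$.  For \eqref{eq:gradient}, take $u=1/L$ and apply Cauchy's estimate on discs of radius $L^{-1/2}$.
\end{proof}

\begin{lemma}[Approximation at a given norm]
\label{lem:approx}
For each $t>0$,
\[
\inf_{\|f\|_\HH\le B}\eps_t(f)\le\exp\bigl(-(b_t\kappa_t-o(1))\sqrt L\bigr).
\]
The infimum is also at most $Ce^{-c\sqrt L}$, uniformly over $t\in[\delta,T]$.
\end{lemma}

\begin{proof}
Fix $s>t$, $0<b<b_t$ and $\gamma\in(0,1)$.  In this proof $\theta,\lambda,\alpha$ and $e_j$ are defined with $s$ in place of $t$.  Let $g_n$ be the orthogonal projection of $D_t$ onto the span of $\{e_j:|j|\le n\}$ in $L^2(e^{-\|x\|^2/(2s)}dx)$.  By \eqref{eq:norm}, $\|g_n\|_\HH\le Ce^{\lambda n}$.  Since $p_t(x)\le Ce^{-\|x\|^2/(2s)}$,
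\[
\eps_t(g_n)\le C\bigl\|\Pi_{>n}\bigl(D_te^{-\|x\|^2/(4s)}\bigr)\bigr\|_{L^2(\R^d)},
\]
where $\Pi_{>n}$ projects onto the functions $H_j(\alpha\,\cdot)$ with $|j|>n$.

By Lemma~\ref{lem:poles} and a contour shift, the Fourier transform of $D_te^{-\|x\|^2/(8s)}$ is $O(e^{-b\|\omega\|})$.  Fourier inversion gives
\[
D_t(x)e^{-\|x\|^2/(4s)}=\int A(\omega)\phi_\omega(x)\,d\omega,
\qquad
\phi_\omega(x)=e^{i\omega\cdot x-\|x\|^2/(8s)},
\qquad
\|A(\omega)\|\le Ce^{-b\|\omega\|}.
\]
Let $\phi_{\omega,j}$ be the coefficients of $\phi_\omega$ in the orthonormal basis $\alpha^{d/2}H_j(\alpha\,\cdot)$, and put $a=1/(2\theta)$.  Integrate \eqref{eq:mehler}, evaluated at $(\alpha x,\alpha x')$, against $\phi_\omega(x)\overline{\phi_\omega(x')}$.  The Gaussian integrals in $x+x'$ and $x-x'$ separate and give
\[
\sum_je^{-2u|j|}|\phi_{\omega,j}|^2
=\frac{C(1+m)^d}{\bigl((m+a)(1+am)\bigr)^{d/2}}
\exp\Bigl(-\frac{m\|\omega\|^2}{\alpha^2(1+am)}\Bigr),
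\qquad m=\tanh u .
\]
The left side is a power series in $e^{-2u}$ with nonnegative coefficients.  By Pringsheim's theorem, such a series is singular at its radius of convergence.  The right side is analytic for $m>-a$, so the identity remains valid for negative $u$ with $m>-a$.  Take $u=-u_0$, where $u_0>0$ is so small that this holds and $|m|/(1+am)\le(1+\gamma)u_0$.  If $\|\omega\|^2\le2(1-\gamma)\alpha^2n$, then
\[
\|\Pi_{>n}\phi_\omega\|_{L^2}^2\le Ce^{-2u_0n}e^{2(1-\gamma^2)u_0n}=Ce^{-2\gamma^2u_0n}.
\]
For the other frequencies, use $\|\phi_\omega\|_{L^2}\le C$ and the decay of $A$.  Minkowski's inequality yields
\[
\eps_t(g_n)\le Ce^{-cn}+Cn^{d/2}\exp\bigl(-b\alpha\sqrt{2(1-\gamma)n}\bigr).
\]
Choose $n=L/\lambda-O(1)$ so that $\|g_n\|_\HH\le B$.  Then $\alpha\sqrt{2n}=\kappa_s\sqrt L+O(1)$.  Letting $\gamma\downarrow0$, $b\uparrow b_t$ and $s\downarrow t$ proves the first claim.  For the second, take $s=2T$, $b=\delta/M$ and $\gamma=1/2$.  By the last assertion of Lemma~\ref{lem:poles}, all constants are then independent of $t\in[\delta,T]$.
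\end{proof}

\section{Training estimates}

\begin{lemma}[Properties of the trained denoiser]
\label{lem:training}
Let $G$ be a continuous positive definite kernel with $G(x,x)=1$.  The trained denoiser takes values in $E$ and satisfies $\|f_t\|_\HH\le M\sqrt\tau$.  There are random variables $\Delta_t\ge0$ such that, for all $g\in\HH$,
\begin{equation}
\eps_t(f_t)^2+\frac{\|f_t-g\|_\HH^2}{\tau}
\le\eps_t(g)^2+\frac{\|g\|_\HH^2}{\tau}
+\Delta_t\bigl(2+\|f_t\|_\HH^2+\|g\|_\HH^2\bigr).
\label{eq:oracle}
\end{equation}
If $N\ge\tau^3$, then on events of probability tending to one,
\begin{equation}
\max_{1\le k\le K}\Delta_{t_k}+\int_\delta^T\Delta_t\,dt\le\tau^{-5/4},
\label{eq:good-event}
\end{equation}
and, for the Gaussian kernel,
\begin{equation}
\|f_t(y)\|\le C\tau^2e^{-\|y\|},\qquad y\in\R^d,\quad t\in[\delta,T].
\label{eq:decay}
\end{equation}
\end{lemma}

\begin{proof}
The functional $\widehat R_t/2$ is convex with $1$-Lipschitz gradient, and \eqref{eq:gd} is gradient descent on it with unit step.  The loss therefore does not increase, and
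\[
\widehat R_t(f^{(n+1)})\le\widehat R_t(g)+\|f^{(n)}-g\|_\HH^2-\|f^{(n+1)}-g\|_\HH^2 .
\]
Summing over $n<\tau$ gives
\begin{equation}
\widehat R_t(f_t)+\tau^{-1}\|f_t-g\|_\HH^2\le\widehat R_t(g)+\tau^{-1}\|g\|_\HH^2 .
\label{eq:empirical-oracle}
\end{equation}
The weight-decay solution satisfies the same inequality by strong convexity.  Taking $g=0$ gives the norm bound and $\widehat R_t(f_t)\le M^2$.

Write $G_x=G(x,\cdot)$, and let $\widehat\E$ denote the sample average.  Define
\[
\Delta_t=\bigl\|(\widehat\E-\E)[G_{X_t}\otimes G_{X_t}]\bigr\|_{\mathrm{HS}}
+\bigl\|(\widehat\E-\E)[G_{X_t}X_0]\bigr\|_\HH .
\]
Expand the square in the loss.  Up to a term independent of $f$, the quantity $\widehat R_t(f)$ differs from $\eps_t(f)^2$ by at most $\Delta_t(1+\|f\|_\HH^2)$.  Thus \eqref{eq:empirical-oracle} implies \eqref{eq:oracle}.  The two summands in $\Delta_t$ are centered averages of independent Hilbert space vectors of norm at most $1$ and $M$.  Hence $\E\Delta_t\le(1+M)/\sqrt N$, and Markov's inequality gives \eqref{eq:good-event}.

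For both training rules, $f_t$ is a sum of $\tau$ terms of the form $\widehat\E[G_{X_t}(X_0-\tilde f(X_t))]$ with $\widehat R_t(\tilde f)\le M^2$.  For weight decay this is the first-order condition, with $\tilde f=f_t$.  The Cauchy--Schwarz inequality gives
\[
\|f_t(y)\|\le\tau M\bigl(\widehat\E\,G(X_t,y)^2\bigr)^{1/2}.
\]
The Gaussian kernel satisfies $G(x,y)\le Ce^{\|x\|-\|y\|}$.  By Markov's inequality, $N^{-1}\sum_ie^{2\sqrt T\|g^i\|}\le\tau^2$ with probability tending to one.  This proves \eqref{eq:decay}.  Finally, both rules apply one scalar linear map to each coordinate of the labels.  The labels lie in $E$, so the values of $f_t$ do as well.
\end{proof}

\end{document}
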